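\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The least degree of higher-order Lagrangians\\
with singular minimizers or a Lavrentiev gap}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We find the least degree at which regularity is lost for
Lagrangians that are uniformly convex polynomials in the highest
derivative, with smooth coefficients. Singular minimizers first
appear in degree $8$, both for autonomous problems of any order
$m\ge2$ and for non-autonomous problems of any order. For scalar
autonomous problems, the Lavrentiev phenomenon first appears in
degree $16$ if $m=2$ and in degree $10$ if $m\ge3$. Each threshold
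is attained by an explicit polynomial.
\end{abstract}


\section{Introduction and preliminaries}

Denote by $W_m^p$ the space of functions $x:[a,b]\to\R^n$ with
$x^{(m-1)}$ absolutely continuous and $x^{(m)}\in L^p$. We study
the problem
\begin{equation}
\label{Pm}
I[x]=\int_a^b\LL\bigl(t,x(t),\dot x(t),\ldots,x^{(m)}(t)\bigr)\,dt
\longrightarrow\min \tag{$P_m$}
\end{equation}
in which a function $x\in W_m^1$ is admissible when
\begin{equation}
\label{bc}
x^{(i)}(a)=x_a^i,\qquad x^{(i)}(b)=x_b^i,\qquad 0\le i\le m-1 .
\end{equation}
If $\LL$ is smooth, and convex and coercive in its last argument,
Tonelli's theorem provides a minimizer. We call a minimizer
\emph{regular} if it lies in $W_m^\infty$, and \emph{singular}
otherwise. There is a \emph{Lavrentiev gap} if the infimum over the
admissible functions in $W_m^\infty$ exceeds the infimum over all
admissible functions.

Both pathologies occur for polynomial Lagrangians that are uniformly
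convex in the highest derivative. This was discovered by Ball and
Mizel \cite{BM}, following the non-coercive example of Mani\`a
\cite{Mania}. Their singular minimizers for
\[
(x^3-t^2)^2\dot x^{14}+\varepsilon\dot x^2
\]
involve the degree $14$, and their gap examples have higher degree.
Autonomous problems have only regular minimizers when $m=1$
\cite{CV85}. For $m=2$, Clarke and Vinter \cite{CV90} found a
singular minimizer for
\begin{equation}
\label{CV}
(x^2-\dot x^5)^2\ddot x^{22}+\varepsilon\ddot x^2 ,
\end{equation}
and autonomous gaps were exhibited by Cheng and Mizel \cite{CM} and
by Sarychev \cite{Sar}.

In the positive direction, Sidi Ammi and Torres \cite{ST} propose to
derive regularity from coercivity of $\partial\LL/\partial x^{(m)}$,
and they use \eqref{CV} to illustrate its failure. They assume in
addition that partial derivatives of $\LL$ are integrable along the
unknown minimizer. Hypotheses of that kind, in weaker forms, also
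appear in \cite{BBM,CV90,GLV}. Now the derivative of \eqref{CV} with
respect to $\ddot x$ is at least $2\varepsilon|\ddot x|$ in modulus,
so growth of this derivative at infinity is not enough by itself.
The exponent $22$ is large, however, and this suggests a question.
\emph{Up to which degree in $x^{(m)}$ does uniform convexity alone
give regularity, and up to which degree does it exclude a gap?}

We have not found this question in the literature. The closest
result we know is the theorem of Borowski, Bousquet, Chlebicka,
Lledos and Miasojedow \cite{BBCLM}, which excludes gaps in
first-order problems under a balance condition. For
$\dot x^2+\alpha(t,x)\dot x^q$ with an arbitrary smooth
$\alpha\ge0$, their condition holds when $q\le6$; it fails for
$\alpha=t^2$ and $q=8$. For weights that depend only on the
independent variable, Borowski \cite{Bor} showed that higher
smoothness enlarges the range of exponents without a gap.

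We answer the question completely for scalar problems. Under the
hypotheses of Section~\ref{sec:hyp}, the least degrees are as
follows.
\begin{center}
\begin{tabular}{llcc}
\hline
Lagrangian & order & singular minimizer & Lavrentiev gap\\
\hline
autonomous & $m=2$ & $8$ & $16$\\
autonomous & $m\ge3$ & $8$ & $10$\\
general & $m=1$ & $8$ & $16$\\
general & $m\ge2$ & $8$ & $10$\\
\hline
\end{tabular}
\end{center}
The column for singular minimizers is valid for every $n$. Thus the
exponents $14$ and $22$ can both be lowered to $8$, and no further.
The threshold for a gap is always strictly higher, and it depends
on the order of the problem.


\section{Outline of the paper and hypotheses}
\label{sec:hyp}

Section~\ref{sec:int} contains our main tool, a bound for the
integral of $\LL$ along Hermite interpolants. We prove regularity
up to degree $6$ in \S\ref{sec:reg} and construct singular
minimizers of degree $8$ in \S\ref{sec:sing}. In
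\S\ref{sec:nogap} the interpolation bound is used to exclude gaps,
and \S\ref{sec:gap} shows that the range obtained is optimal.

\medskip

We write $\LL=\LL(z,w)$, where $z=(t,x^0,\ldots,x^{m-1})$ and $w$
is the slot of $x^{(m)}$. The value of a function $F(z,w)$ along
$x$ is denoted by $F[x]$. Our hypotheses are the following.

\begin{description}
\item[$(A_1)$] $\LL$ is a polynomial of degree $q$ in $w$, with
coefficients in $C^\infty(\R^{1+mn})$.
\item[$(A_2)$] There is $\nu>0$ such that
$\LL_{ww}\ge\nu\,\mathrm{Id}$ everywhere and
$\LL-\frac\nu2|w|^2$ is bounded below.
\end{description}

The letters $c,C$ denote positive constants that may change from
line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\begin{remark}
\label{rem:even}
Convexity forces $q$ to be even. The second part of $(A_2)$ follows
from the first if $\LL$ and $\LL_w$ vanish at $w=0$, as they do in
all our examples.
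\end{remark}

\begin{remark}
\label{rem:lift}
Examples pass to higher orders. Let $\bar x$ be admissible for a
problem of order $k<m$. Consider $\LL(t,x^{(m-k)},\ldots,x^{(m)})$,
with the boundary data of an $(m-k)$-fold primitive of $\bar x$.
The map $x\mapsto x^{(m-k)}$ sends admissible functions injectively
to admissible functions, preserves $I$ and regularity, and has
$\bar x$ in its range. So if $\bar x$ is the unique minimizer, or
if $I[\bar x]$ is below the infimum over regular functions, the
same is true of its primitive. To increase $n$, add the terms
$(x_j^{(m)})^2$ with zero boundary data.
\end{remark}


\section{An inequality for Hermite interpolants}
\label{sec:int}

Let $n=1$ and assume $(A_1)$ and $(A_2)$. Put
\[
\Psi=\LL_{ww}=\sum_{k=0}^{q-2}\psi_k(z)w^k,\qquad
N(z,\lambda)=\sum_{k=0}^{q-2}|\psi_k(z)|\lambda^k\ge\nu
\quad(\lambda\ge0),
\]
and $\Lambda(z,w)=\LL(z,w)-\LL(z,0)-w\LL_w(z,0)$. Since $\Psi>0$,
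and all norms on the polynomials in $s$ of degree at most $q-2$ are
equivalent,
\begin{equation}
\label{norm}
\Lambda(z,w)=w^2\int_0^1(1-s)\Psi(z,sw)\,ds\asymp w^2N(z,|w|),
\end{equation}
with constants depending only on $q$.

For $x\in W_m^1$ and a compact interval $J$, let $H_J$ be the
polynomial of degree at most $2m-1$ that agrees with $x$ up to
order $m-1$ at both ends of $J$. Suppose $J=[0,\tau]$. Let $T$ be
the Taylor polynomial of $x$ of order $m-1$ at $0$, and let
$\rho=\max_J|x^{(m-1)}-x^{(m-1)}(0)|$. By integration, and by
rescaling $J$ to $[0,1]$, we have on $J$
\begin{equation}
\label{herm}
\begin{aligned}
|(x-T)^{(i)}(t)|&\le\rho\,t^{m-1-i}&&(0\le i\le m-1),\\
|(H_J-T)^{(i)}(t)|&\le C\rho\,\tau^{m-1-i}&&(0\le i\le m),
\end{aligned}
\end{equation}
where $C$ depends only on $m$.

\begin{theorem}
\label{thm:int}
Let $n=1$, let $(A_1)$ and $(A_2)$ hold, and assume one of the
following:
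\begin{enumerate}
\item[(a)] $q\le8$;
\item[(b)] $q\le14$ and $m=1$;
\item[(c)] $q\le14$, $m=2$ and $\LL$ is autonomous.
\end{enumerate}
If $I[x]<\infty$ and $t_0\in[a,b]$, then there is a constant $C$,
depending on $x$ and $t_0$, such that
\begin{equation}
\label{key}
\int_J\Lambda[H_J]\,dt\le C\int_J\bigl(1+\Lambda[x]\bigr)\,dt
\end{equation}
for all sufficiently short intervals $J\subset[a,b]$ with endpoint
$t_0$.
\end{theorem}

\begin{remark}
The inequality can fail only if the leading Taylor terms of $\Psi$
cancel along $x$. We show that a nonnegative polynomial with such a
cancellation must have high degree. Nonnegativity is exploited
through Taylor expansions in \cite{Bor} as well, by a different
argument.
\end{remark}

\begin{proof}
After translating, and possibly reversing, time, we may take
$t_0=0$ and $J=[0,\tau]$. Suppose that the quotient of the two
integrals in \eqref{key} tends to infinity along a sequence
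$\tau\to0$. All limits below refer to this sequence or to a
subsequence, and constants do not depend on $\tau$. Let $\rho$ be
as in \eqref{herm}, and put
\[
\lambda=\rho/\tau,\qquad \varepsilon=\|x^{(m)}\|_{L^2(J)} .
\]
Then $\rho^2/\tau\le\varepsilon^2\to0$. If $\lambda$ were bounded,
the left side of \eqref{key} would be $O(\tau)$ by \eqref{herm}.
Hence $\lambda\to\infty$.

\smallskip
\emph{Step 1: coordinates and scales.}
We regard $\Psi$ as a function of $w$ and of new coordinates
$(\sigma,\eta,\zeta)$, where $\eta=x^{m-1}-x^{(m-1)}(0)$. In cases
(a) and (b) we set
\[
\sigma=t,\qquad \zeta_i=x^i-T^{(i)}(t)\quad(0\le i\le m-2),
\qquad\kappa=0 .
\]
In case (c) we set $\sigma=x^0-x(0)$, with $\kappa=0$ if
$\dot x(0)\ne0$ and $\kappa=1$ if $\dot x(0)=0$. The variables
$\zeta$ are absent in cases (b) and (c).

Consider scales $r$ in the range
$\rho^2/\varepsilon\le r\le C\tau$, which contains $r=\tau$. Put
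$\lambda_r=\rho/\sqrt{r\tau}$, so that $\lambda_\tau=\lambda$.
Uniformly in this range,
\begin{equation}
\label{scales}
\begin{gathered}
\rho^2=o(r),\qquad r=o(\rho),\qquad
c\lambda\le\lambda_r\le C\rho/r,\\
r\lambda_r^2\to0,\qquad \rho\lambda_r\to0 .
\end{gathered}
\end{equation}
The substitution
$(\sigma,\eta,\zeta,w)\mapsto
(r\rho^\kappa\sigma,\rho\eta,r\rho\zeta,\lambda_rw)$
multiplies the monomial $\sigma^i\eta^j\zeta^\gamma w^k$ by a
factor that we call its \emph{size}. It equals
\begin{equation}
\label{size}
r^A\rho^B\lambda_r^k
=(r\lambda_r^2)^A(\rho\lambda_r)^B\lambda_r^{k-2A-B},
\end{equation}
where $A=i+|\gamma|$ and $B=\kappa i+j+|\gamma|$. Call the monomial
\emph{essential} if it has a nonzero coefficient in the Taylor
expansion of $\Psi$ at the origin and
\begin{equation}
\label{ess}
2A+B<k\le q-2 .
\end{equation}
There are finitely many essential monomials. Let $\mu(r)$ be the
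maximum of $1$ and their sizes. As a function of $r$, each of these
sizes is proportional to the negative power $r^{A-k/2}$. Therefore
\begin{equation}
\label{mono}
\mu(\tau)\le C\mu(r).
\end{equation}

Expand the coefficients $\psi_k$ to order $q-2$. By \eqref{scales}
and \eqref{size}, the inessential monomials have bounded size.
After the substitution, the remainder is
$O(\rho^{q-1}\lambda_r^{q-2})=o(1)$ on compact sets. Thus, on
compact sets, the positive function
\[
\Psi^r(\sigma,\eta,\zeta,w)=\mu(r)^{-1}
\Psi(r\rho^\kappa\sigma,\rho\eta,r\rho\zeta,\lambda_rw)
\]
is a combination of essential monomials with bounded coefficients,
plus an error $O(1/\mu(r))$. In particular $\Psi^\tau$ is bounded
on compact sets. Along $H_J$, \eqref{herm} gives
$|\sigma|\le C\tau\rho^\kappa$, $|\eta|\le C\rho$,
$|\zeta|\le C\tau\rho$ and $|w|\le C\lambda$. Hence
\begin{equation}
\label{upper}
\int_J\Lambda[H_J]\,dt\le C\tau\lambda^2\mu(\tau)
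=C\rho\lambda\,\mu(\tau).
\end{equation}

\smallskip
\emph{Step 2: a point of cancellation.}
We now evaluate $z,\sigma,\eta,w$ along $x$. Choose an interval
$J'\subset J$ on which $|\eta|$ passes from $\rho/2$ to $\rho$
while staying between these values. Put
$r(t)=|\sigma(t)|/\rho^\kappa\le C\tau$. On $J'$ the derivative of
$\sigma/\rho^\kappa$ has constant sign and modulus at least $c$;
for $\kappa=1$ this holds because $\dot\sigma=\eta$. Consequently
\[
|\{t\in J':r(t)<s\}|\le Cs\quad(s>0),\qquad
\int_{J'}\frac{\rho\,dt}{\sqrt{r(t)\tau}}\le C\rho .
\]
For $0<\delta<1$ let
\[
G=\{t\in J':\ r(t)\ge\rho^2/\varepsilon,\
|w(t)|\ge\delta\lambda_{r(t)}\}.
\]
Using the Cauchy--Schwarz inequality on the set where
$r(t)<\rho^2/\varepsilon$, we find
\[
\int_{J'\setminus G}|w|\,dt\le C\rho\sqrt\varepsilon+C\delta\rho .
\]
Since $\int_{J'}|w|\ge\rho/2$, we can fix $\delta$ so that
$\int_G|w|\ge\rho/4$ for small $\tau$. Then \eqref{norm} gives
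\[
\int_J\Lambda[x]\,dt\ge
c\rho\lambda\inf_{t\in G}N\bigl(z(t),\lambda_{r(t)}\bigr).
\]
Compare this with \eqref{upper} and \eqref{mono}. Our assumption
that \eqref{key} fails yields points $t\in G$ such that, with
$r=r(t)$,
\begin{equation}
\label{cancel}
N(z(t),\lambda_r)=o(\mu(r)).
\end{equation}
In particular $\mu(r)\to\infty$, because $N\ge\nu$.

\smallskip
\emph{Step 3: the limit polynomial.}
Along a subsequence, $\Psi^r$ converges locally uniformly to a
polynomial $P\ge0$. It is nonzero, since $\mu(r)$ is the size of an
essential monomial. Every monomial of $P$ is essential and has size
$\asymp\mu(r)$. The rescaled coordinates of $z(t)$ are bounded; for
$\zeta$ this follows from \eqref{herm} and $r=t$. We may assume
that they converge to $(\sigma_*,\eta_*,\zeta_*)$, where
$|\sigma_*|=1$ and $|\eta_*|\ge1/2$. By \eqref{cancel},
\[
P(\sigma_*,\eta_*,\zeta_*,w)=0\qquad\text{for all }w .
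\]
In case (a), \eqref{ess} gives $3|\gamma|\le5$. So $P$ is affine in
$\zeta$ and, being nonnegative, independent of $\zeta$. In all
cases, therefore, $P=P(\sigma,\eta,w)$.

Let $Q(\sigma,\eta)$ be a nonzero coefficient of $P$ as a
polynomial in $w$. The gradient of $P$ vanishes at the zeros of
$P$, so $Q=Q_\sigma=0$ at $(\sigma_*,\eta_*)$. Take two distinct
monomials of $Q$, with exponents $i\ge i'$ of $\sigma$. Their sizes
are comparable. This excludes $i=i'$, and gives
$r^{i-i'}\asymp\rho^d$ for some integer $d$. The first two
relations in \eqref{scales} imply $i-i'<d<2(i-i')$. Hence
\begin{equation}
\label{gaps}
i-i'\ge2,\qquad\text{and $i-i'=2$ implies $r^2\asymp\rho^3$.}
\end{equation}
In particular $Q(\cdot,\eta_*)$ has as many terms as $Q$. It has
the multiple root $\sigma_*\ne0$, which is impossible for a
monomial or a binomial. So $Q$ has at least three terms, and its
largest exponent of $\sigma$ satisfies $i\ge4$.

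On the other hand, $2i<q-2$ by \eqref{ess}. This is a contradiction
in case (a). In cases (b) and (c) it gives $i\le5$. Two exponents
then differ by exactly $2$, and $r^2\asymp\rho^3$ by \eqref{gaps}.
The monomial of $P$ with exponent $i$ has size at most
\[
r^4\lambda_r^{12}\le Cr^4(\rho/r)^{12}=C(\rho^3/r^2)^4\le C .
\]
This contradicts $\mu(r)\to\infty$.
\end{proof}


\section{Main results}

In view of Remark~\ref{rem:even}, Theorems~\ref{thm:reg} and
\ref{thm:sing} establish the column of our table for singular
minimizers, and Theorems~\ref{thm:nogap} and \ref{thm:gap}
establish the column for gaps.


\subsection{Regularity up to degree six}
\label{sec:reg}

The first result does not need polynomial dependence on $w$.

\begin{theorem}
\label{thm:reg}
Let $m,n\ge1$. Suppose that $\LL\in C^2$ satisfies $(A_2)$, and
that $|\LL|+|\LL_{zz}|\le C(1+|w|^6)$ locally uniformly in
$z\in\R^{1+mn}$. Then every minimizer of \eqref{Pm} belongs to
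$W_m^\infty$. In particular, this holds under $(A_1)$ and $(A_2)$
when $q\le6$.
\end{theorem}

\begin{remark}
As in \cite{BBM,GLV,ST}, the bound on $x^{(m)}$ comes from a
duBois-Reymond identity. We apply it to approximating problems, and
control the derivatives of $\LL$ by Glaeser's inequality
\cite{Gla}.
\end{remark}

\begin{proof}
Let $\bar x$ be a minimizer. Adding a constant to $\LL$, we may
assume that $M=\LL-\frac\nu4|w|^2$ satisfies
$M\ge1+\frac\nu4|w|^2$. Below, $z$ ranges over a bounded set.

\smallskip
\emph{Step 1: truncation.}
For $|u|\le1$ we have
\[
0\le M(z+u,v)\le M(z,v)+M_z(z,v)\cdot u+B|u|^2,
\]
where $B=C(1+|v|^6)\ge M(z,v)$. Taking $u$ of length $\sqrt{M/B}$,
opposite to $M_z$, gives Glaeser's inequality
$|M_z|\le2\sqrt{BM}$.

Let $M^*(z,p)$ be the Legendre transform of the uniformly convex
function $M(z,\cdot)$, and set
\[
M_k(z,w)=\max_{|p|\le k}\bigl(p\cdot w-M^*(z,p)\bigr),\qquad
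\LL_k=\tfrac\nu4|w|^2+M_k .
\]
Then $M_k$ is convex in $w$ and $1\le M_k\uparrow M$. The maximum
is attained at a unique $p$, which we write as $p=M_w(z,v)$. Hence
$M_k\in C^1$, with $\partial_wM_k=p$ and
$\partial_zM_k=M_z(z,v)$. For each fixed $k$ these derivatives are
bounded.

Optimality of $p$ gives $w-v=sp$ with $s\ge0$. It follows that
$M_k(z,w)=M(z,v)+p\cdot(w-v)\ge M(z,v)$. If $v_0$ minimizes
$M(z,\cdot)$, then $|v_0|\le C$ and $p\cdot(v-v_0)\ge0$, so
$|v-v_0|\le|w-v_0|$. Glaeser's inequality now yields
\begin{equation}
\label{gla}
|\partial_z\LL_k|\le C\LL_k^{1/2}(1+|w|)^3,
\end{equation}
with $C$ independent of $k$.

\smallskip
\emph{Step 2: approximating minimizers.}
Let $x_k$ minimize $\int_a^b(\LL_k[x]+|x-\bar x|^2)\,dt$ subject to
\eqref{bc}, and put $w_k=x_k^{(m)}$. The minimum is at most
$I[\bar x]<\infty$. Passing to a subsequence, $x_k$ converges
weakly in $W_m^2$, and strongly in $C^{m-1}$, to an admissible
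$x_\infty$. Lower semicontinuity for each fixed $M_j$, followed by
monotone convergence, gives
$\liminf\int M_k[x_k]\ge\int M[x_\infty]$. Therefore
\[
\tfrac\nu4\limsup\|w_k\|_2^2+\int_a^bM[x_\infty]\,dt
+\|x_\infty-\bar x\|_2^2\le I[\bar x]\le I[x_\infty].
\]
We conclude that $x_\infty=\bar x$ and that $w_k\to\bar x^{(m)}$
strongly in $L^2$.

Since the derivatives of $M_k$ are bounded, $x_k$ satisfies the
Euler--Lagrange equation. That is, with $p_0=2(\bar x-x_k)$, there
are absolutely continuous functions $p_1,\ldots,p_m$, depending on
$k$, such that
\begin{equation}
\label{EL}
\dot p_{i+1}=\partial_{x^i}\LL_k[x_k]-p_i\quad(0\le i<m),\qquad
p_m=\partial_w\LL_k[x_k].
\end{equation}
The Legendre transform $h_k(z,p)$ of $\LL_k$ is of class $C^1$.
Thus $w_k=\partial_ph_k(z,p_m)$ is continuous, and
\[
E_k=h_k(z,p_m)=p_m\cdot w_k-\LL_k[x_k]
\]
is absolutely continuous. The chain rule and \eqref{EL} give
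\begin{equation}
\label{dBR}
\frac d{dt}\Bigl(E_k+\sum_{i=1}^{m-1}p_i\cdot x_k^{(i)}\Bigr)
=-\partial_t\LL_k[x_k]-p_0\cdot\dot x_k .
\end{equation}

\smallskip
\emph{Step 3: a uniform bound.}
Suppose that $R_k=1+\max|w_k|\to\infty$ along a subsequence. The
functions $|w_k|^2$ are equi-integrable, so
$\int(1+|w_k|)^6=o(R_k^4)$. By \eqref{gla} and the Cauchy--Schwarz
inequality,
\begin{equation}
\label{small}
\int_a^b|\partial_z\LL_k[x_k]|\,dt=o(R_k^2).
\end{equation}
Integrating \eqref{EL}, we obtain polynomials $\pi_k$ of degree
less than $m$ such that, uniformly on $[a,b]$,
\[
p_{m-j}=(-1)^j\pi_k^{(j)}+o(R_k^2)\qquad(0\le j<m).
\]

For a suitable constant $C$, the sets $G_k=\{|w_k|\le C\}$ have
measure at least $(b-a)/2$. On $G_k$ both $p_m$ and $E_k$ are
bounded independently of $k$, because $\LL_k$ is convex in $w$ and
$0\le\LL_k\le\LL$. So $\pi_k=o(R_k^2)$ on $G_k$. By interpolation
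at $m$ uniformly separated points of $G_k$, all coefficients of
$\pi_k$ are $o(R_k^2)$. Hence $p_i=o(R_k^2)$ uniformly for every
$i$.

Integrating \eqref{dBR} from a point of $G_k$ and using
\eqref{small}, we get $E_k=o(R_k^2)$ uniformly. But convexity of
$M_k$ gives $E_k\ge\frac\nu4|w_k|^2-\LL(z,0)$, a contradiction.
Thus $(w_k)$ is bounded in $L^\infty$, and
$\bar x\in W_m^\infty$.
\end{proof}


\subsection{Singular minimizers in degree eight}
\label{sec:sing}

Consider the polynomial
\begin{equation}
\label{ell}
\ell(t,y,w)=14w^2-\tfrac56yw^4+tw^5+\tfrac1{30}y^2w^6
-\tfrac2{21}tyw^7+\tfrac1{14}t^2w^8 .
\end{equation}
It is nonnegative and satisfies $(A_2)$, because
\[
\ell_{ww}=3+(5-yw^2+2tw^3)^2 .
\]

\begin{theorem}
\label{thm:sing}
(i) For every $X>0$, the function $\bar y(t)=(189\,t^2)^{1/3}$ is
the unique minimizer of $\int_0^X\ell(t,y,\dot y)\,dt$ with its own
boundary values.

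(ii) Put $Y=\dot x^3-1$ and $D=Y^3-189x^2$. The autonomous
polynomial
\[
\LL(x,\dot x,\ddot x)=(\dot x+D^2)\,\ell(x,Y,3\dot x\ddot x)
+D^2\ddot x^2
\]
satisfies $(A_1)$ and $(A_2)$ with $q=8$. For suitable boundary
data its minimizer is unique and singular.

Consequently, singular minimizers occur with $q=8$ for all
$m,n\ge1$, and $\LL$ can be taken autonomous if $m\ge2$.
\end{theorem}

\begin{remark}
Scaling is used to analyse singular minimizers in \cite{BM,HM}.
Passing from first-order to autonomous second-order examples is
also a known device; compare \cite{CM,Sar}. What is new here is the
Lagrangian \eqref{ell}. Unlike the classical examples, it has no
coefficient that vanishes along the minimizer.
\end{remark}

\begin{proof}
(i) For $t>0$ put
\[
V=\frac{2y}{3t},\qquad \theta=tV^3=\frac{8y^3}{27t^2},\qquad
S(t,y)=yV\Bigl(14+\frac{3\theta^2}{1120}\Bigr).
\]
Since $yV^2=\frac32\theta$, direct computation gives
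\begin{gather*}
\ell(t,y,V)=V^2\Bigl(14-\frac\theta4+\frac{\theta^2}{280}\Bigr),
\qquad
\ell_w(t,y,V)=V\Bigl(28+\frac{3\theta^2}{140}\Bigr)=S_y,\\
S_t=-V^2\Bigl(21+\frac{9\theta^2}{448}\Bigr).
\end{gather*}
Hence $\ell(t,y,V)-VS_y-S_t=V^2(\theta-56)^2/448$. Together with
$\ell_{ww}\ge3$, this yields
\begin{equation}
\label{calib}
\ell(t,y,w)\ge S_t+S_yw+\tfrac32(w-V)^2
+\tfrac1{448}V^2(\theta-56)^2,
\end{equation}
with equality for $w=V$.

Let $y$ be admissible with finite integral. By \eqref{norm},
$\ell\ge c(w^2+t^2w^8)$. Since $y(0)=0$, H\"older's inequality
gives, as $t\to0$,
\[
\frac{y(t)^2}{t}\le\int_0^t\dot y^2\,ds\to0,\qquad
\frac{y(t)^8}{t^5}\le C\int_0^ts^2\dot y^8\,ds\to0 .
\]
The function $S$ is a linear combination of $y^2/t$ and $y^8/t^5$,
so $S(t,y(t))\to0$. Integrating \eqref{calib},
\[
\int_0^X\ell[y]\,dt\ge S(X,\bar y(X))
+\frac32\int_0^X\Bigl(\dot y-\frac{2y}{3t}\Bigr)^2dt .
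\]
Along $\bar y$ we have $w=V$ and $\theta=56$, so its integral is
exactly $S(X,\bar y(X))$. Thus $\bar y$ is a minimizer. Any
minimizer solves $\dot y=2y/(3t)$, and therefore equals $\bar y$.

(ii) If $\dot x\le1/2$, then
$D^2\ge(1-\dot x^3)^6\ge(7/8)^6>2/5$. If $\dot x=-s\le0$, then also
$D^2\ge1+6s^3\ge s+1/2$. Hence $\dot x+D^2\ge2/5$ everywhere, and
\[
\LL_{ww}\ge\tfrac{54}5\dot x^2+2D^2\ge\tfrac45,\qquad
\LL\ge\tfrac25w^2 .
\]

Let $\bar x$ solve $\dot x=(1+\bar y(x))^{1/3}$, $x(0)=0$, on
$[0,b]$; the solution is unique by separation of variables. Take
its boundary data and put $X=\bar x(b)$. Along $\bar x$ we have
$D=0$ and $3\dot x\ddot x=\bar y'(x)$. So
$\bar x\notin W_2^\infty$ and $I[\bar x]=\int_0^X\ell[\bar y]$.
Choose $b\le1/10$ so small that $I[\bar x]\le1$.

If $x$ is admissible and $I[x]\le I[\bar x]$, then
$|\dot x-1|^2\le b\int\ddot x^2\le1/4$. Thus $x$ is a
diffeomorphism onto $[0,X]$. The formula $y(x(t))=\dot x(t)^3-1$
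defines a function admissible in (i), with $y'=3\dot x\ddot x$, and
\[
I[x]\ge\int_0^b\ell(x,Y,3\dot x\ddot x)\,\dot x\,dt
=\int_0^X\ell[y] .
\]
By (i), $y=\bar y$, and so $x=\bar x$. The last assertion follows
from Remark~\ref{rem:lift}.
\end{proof}


\subsection{Non-occurrence of the Lavrentiev phenomenon}
\label{sec:nogap}

\begin{theorem}
\label{thm:nogap}
Let $\LL$ be as in Theorem~\ref{thm:int}, and let $x$ be admissible
with $I[x]<\infty$. Then there are admissible piecewise polynomial
functions $x_j\in W_m^\infty$ such that $x_j\to x$ in $W_m^2$ and
$\LL[x_j]\to\LL[x]$ in $L^1$.
\end{theorem}

\begin{corollary}
Scalar problems satisfying $(A_1)$ and $(A_2)$ have no Lavrentiev
gap if $q\le8$. First-order problems and autonomous second-order
problems in this class have none if $q\le14$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Put $w=x^{(m)}\in L^2$, $g=1+\Lambda[x]\in L^1$ and
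\[
\Delta(J)=\int_J\Bigl(|H_J^{(m)}-w|^2
+\bigl|\LL[H_J]-\LL[x]\bigr|\Bigr)dt .
\]
For bounded $z$ we have $w^2+|\LL|\le C(1+\Lambda)$. By
Theorem~\ref{thm:int}, every $t_0$ has an integer $k(t_0)\ge1$ such
that
\begin{equation}
\label{bad}
\Delta(J)\le k(t_0)\int_Jg\,dt
\end{equation}
for all short intervals $J$ with endpoint $t_0$.

Outside a null set $Z$, the point $t_0$ is a Lebesgue point of
$\LL[x]$ and an $L^2$-Lebesgue point of $w$. At such a point, apply
\eqref{herm} to $x-w(t_0)(t-t_0)^m/m!$, for which $\rho=o(\tau)$.
This gives $\max_J|H_J^{(m)}-w(t_0)|\to0$, and hence
$\Delta(J)=o(|J|)$.

Fix $\varepsilon>0$ and choose open sets $U_k\supset Z$ with
$\int_{U_k\cap[a,b]}g\le\varepsilon2^{-k}/k$. For each $t_0$ choose
$\delta(t_0)>0$ so that all intervals $J$ with endpoint $t_0$ and
$|J|<\delta(t_0)$ have the following property. If $t_0\notin Z$,
then $\Delta(J)\le\varepsilon|J|$. If $t_0\in Z$, then \eqref{bad}
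holds and $J\subset U_{k(t_0)}$.

By Cousin's lemma \cite{Gor}, for any positive function $\delta$
there is a finite partition of $[a,b]$ into intervals $J$, each
containing a point $t_0$ with $|J|<\delta(t_0)$. Splitting $J$ at
$t_0$, we may assume that $t_0$ is an endpoint. The function equal
to $H_J$ on each $J$ is admissible and lies in $W_m^\infty$.
Moreover,
\[
\sum_J\Delta(J)\le\varepsilon(b-a)
+\sum_{k\ge1}k\int_{U_k\cap[a,b]}g\,dt\le\varepsilon(b-a+1).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}


\subsection{Lavrentiev gaps in degrees ten and sixteen}
\label{sec:gap}

\begin{theorem}
\label{thm:gap}
Put $Y=(\dot x^2-1)/2$. Each of the Lagrangians
\begin{align*}
\ell_1&=\dot y^2+(y^3-t^2)^2\,\dot y^{16},&
\LL_1&=\ddot x^2+(Y^3-x^2)^2\,\ddot x^{16},\\
\ell_2&=\ddot y^2+\bigl(t\dot y-\tfrac{11}7y\bigr)^2\ddot y^{10},&
\LL_2&=(x''')^2+\bigl(x\ddot x-\tfrac{11}7Y\bigr)^2(x''')^{10}
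\end{align*}
satisfies $(A_1)$ and $(A_2)$ and has a Lavrentiev gap for suitable
boundary data. Consequently, gaps occur with $q=10$ for every
$m\ge2$, and $\LL$ can be taken autonomous if $m\ge3$.
\end{theorem}

\begin{remark}
The examples of degree $16$ are of the classical type
\cite{BM,Mania,Sar}, and we include them for completeness. The drop
to degree $10$ uses the higher order: the quadratic equation
$t\dot y=\frac{11}7y$ has a solution in
$W_2^2\setminus W_2^\infty$.
\end{remark}

\begin{proof}
The hypotheses are clear. Put $\gamma=11/7$, $\bar y_1=t^{2/3}$ and
$\bar y_2=t^\gamma$. Let $K_i[y]$ be the integral over $[0,X]$ of
the second summand of $\ell_i$. Then $K_i[\bar y_i]=0$, and
$\int_0^X\ell_i[\bar y_i]\to0$ as $X\to0$. We claim that, for
$y\in W_i^\infty$ with the boundary data of $\bar y_i$,
\begin{equation}
\label{lower}
K_1[y]\ge cX^{-1/3}\quad(i=1),\qquad
K_2[y]\ge cX^{-1/7}\quad(i=2),
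\end{equation}
with an absolute constant $c$. This gives a gap for $\ell_i$ when
$X$ is small.

Let $i=1$. Since $y$ is Lipschitz, there is a first
$\beta\in(0,X)$ with $y(\beta)=\frac12\beta^{2/3}$. On $[0,\beta]$
we have $t^2-y^3\ge\frac78t^2$. H\"older's inequality gives
\[
\tfrac12\beta^{2/3}\le
\Bigl(\int_0^\beta t^4\dot y^{16}dt\Bigr)^{1/16}
\Bigl(\int_0^\beta t^{-4/15}dt\Bigr)^{15/16}
\le CK_1[y]^{1/16}\beta^{11/16}.
\]
Thus $K_1[y]\ge c\beta^{-1/3}\ge cX^{-1/3}$.

Let $i=2$, and write $f_+=\max(f,0)$. The function
$u=(\dot y-\gamma y_+/t)_+$ is locally Lipschitz on $(0,X]$. It
tends to $0$ at $0$, because $y=O(t^2)$ and $\dot y=O(t)$. Also
$tu\le|t\dot y-\gamma y|$. Where $u>0$ we have $\dot y>y_+/t$, so
$y_+/t$ has nonnegative derivative almost everywhere on that set.
Hence $\dot u\le|\ddot y|$ almost everywhere, and
\[
\tfrac56u(t)^{6/5}\le
\int_0^ts^{-1/5}|s\dot y-\gamma y|^{1/5}|\ddot y|\,ds
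\le CK_2[y]^{1/10}t^{7/10}.
\]
The function $t^{-\gamma}y_+$ tends to $0$ at $0$, equals $1$ at
$X$, and has derivative at most $t^{-\gamma}u$. Therefore
\[
1\le CK_2[y]^{1/12}\int_0^Xt^{7/12-11/7}dt
=CK_2[y]^{1/12}X^{1/84},
\]
which proves \eqref{lower}.

For $\LL_i$, let $\bar x$ solve $\dot x=\sqrt{1+2\bar y_i(x)}$,
$x(0)=0$, on $[0,b]$ with $b\le1/4$. Take its boundary data and put
$X=\bar x(b)$. If $x$ is admissible and $|\dot x-1|\le1/2$, define
$y$ on $[0,X]$ by $y(x(t))=Y(t)$. Then $y'=\ddot x$ and, for $i=2$,
$y''=x'''/\dot x$. Thus $y$ has the boundary data of $\bar y_i$, it
lies in $W_i^\infty$ if $x\in W_{i+1}^\infty$, and
$I[x]\asymp\int_0^X\ell_i[y]$ with absolute constants. In
particular $I[\bar x]\to0$ as $b\to0$.

Any admissible $x$ with $I[x]\le1$ satisfies
$|\dot x-1|\le\sqrt b\le1/2$. For small $b$, \eqref{lower} shows
that no such $x$ belongs to $W_{i+1}^\infty$. This is the required
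gap, and Remark~\ref{rem:lift} extends it to higher orders.
\end{proof}


\section{Conclusions}

For Lagrangians that are polynomial in the highest derivative,
uniform convexity and coercivity give regularity up to degree $6$,
with no hypothesis on the minimizer. Singular minimizers appear in
degree $8$, but for scalar problems of that degree they can always
be approximated in norm and in energy by splines. The least degree
of a scalar Lavrentiev gap is $16$ for first-order and autonomous
second-order problems. It is $10$ for general problems of order at
least two and for autonomous problems of order at least three. The
proof of Theorem~\ref{thm:int} uses $n=1$. For systems of the
latter two kinds our results show that the least degree of a gap is
$8$ or $10$, and we do not know which.


\begin{thebibliography}{99}

\bibitem{BM} J. M. Ball and V. J. Mizel, One-dimensional
variational problems whose minimizers do not satisfy the
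Euler--Lagrange equation, Arch. Rational Mech. Anal. 90 (1985),
325--388.

\bibitem{BBM} J. Bernis, P. Bettiol and C. Mariconda, Higher order
problems in the calculus of variations: Du Bois-Reymond condition
and regularity of minimizers, J. Convex Anal. 27 (2020), 179--204.

\bibitem{Bor} M. Borowski, Smoothness of weight sharply discards
Lavrentiev's gap for double phase functionals, arXiv:2509.06567.

\bibitem{BBCLM} M. Borowski, P. Bousquet, I. Chlebicka, B. Lledos
and B. Miasojedow, Discarding Lavrentiev's gap in non-autonomous
and non-convex variational problems, arXiv:2410.14995.

\bibitem{CM} C.-W. Cheng and V. J. Mizel, On the Lavrentiev
phenomenon for autonomous second-order integrands, Arch. Rational
Mech. Anal. 126 (1994), 21--33.

\bibitem{CV85} F. H. Clarke and R. B. Vinter, Regularity properties
of solutions to the basic problem in the calculus of variations,
Trans. Amer. Math. Soc. 289 (1985), 73--98.

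\bibitem{CV90} F. H. Clarke and R. B. Vinter, A regularity theory
for variational problems with higher order derivatives, Trans.
Amer. Math. Soc. 320 (1990), 227--251.

\bibitem{GLV} C. Gavriel, S. Lopes and R. Vinter, Regularity of
minimizers for higher order variational problems in one independent
variable, Annual Reviews in Control 35 (2011), 172--177.

\bibitem{Gla} G. Glaeser, Racine carr\'ee d'une fonction
diff\'erentiable, Ann. Inst. Fourier 13 (1963), 203--210.

\bibitem{Gor} R. A. Gordon, \emph{The Integrals of Lebesgue,
Denjoy, Perron, and Henstock}, Amer. Math. Soc., Providence, 1994.

\bibitem{HM} A. C. Heinricher and V. J. Mizel, The Lavrentiev
phenomenon for invariant variational problems, Arch. Rational Mech.
Anal. 102 (1988), 57--93.

\bibitem{Mania} B. Mani\`a, Sopra un esempio di Lavrentieff, Boll.
Un. Mat. Ital. 13 (1934), 147--153.

\bibitem{Sar} A. V. Sarychev, First- and second-order integral
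functionals of the calculus of variations which exhibit the
Lavrentiev phenomenon, J. Dynam. Control Systems 3 (1997),
565--588.

\bibitem{ST} M. R. Sidi Ammi and D. F. M. Torres, Regularity of
solutions to higher-order integrals of the calculus of variations,
arXiv:0707.2816.

\end{thebibliography}

\end{document}
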